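\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informal}{Informal Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Sgn}{Sign}

\begin{document}

\title{Extra spikes in non-negative super-resolution with $\ell_1$ data fidelity:\\ the critical box radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The perturbation analysis of Chr\'etien, Thompson and Toader follows $k$ non-negative spikes through the dual of an $\ell_1$ fit, which has a box constraint of radius $\tau$. We determine how large $\tau$ can be before the reconstruction has more than $k$ spikes. We work with a Gaussian kernel of width $\sigma\le1$, $m$ equispaced samples in $[0,1]$, and i.i.d.\ noise with median zero and a regular density; no moments are assumed. For a fixed signal inside the interval, as $m\to\infty$ and $m\tau\to\infty$, exactly $k$ spikes are returned with probability tending to one if and only if $\tau=o(m^{-1/2})$. For fixed $\tau$, extra spikes appear with probability at least $1/2-o(1)$, however fast the noise level tends to zero. Below the threshold, extra spikes are excluded with no condition on the separation, the weights or the noise level. With $n=(m-1)\sigma$ and $\tau\ge2/n$, the probability that any $k$-source signal acquires one is at most $(12/\sigma)\exp(-1/(K^2C^kn\tau^2))$, where $C$ is absolute and $K$ depends only on the shape of the density. An example with Gaussian noise and a narrow kernel shows that the exponential dependence on $k$ in this tail bound is necessary.
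\end{abstract}

\section{Problem setup}

Let $x^*=\sum_{i=1}^ka_i\delta_{t_i}$ be a non-negative measure on $I=[0,1]$, and let $\phi(t)=e^{-t^2/\sigma^2}$ with $0<\sigma\le1$. For a measure $x$ we write $g_x=\phi*x$. The task is to recover $x^*$ from
\begin{equation}
 y_j=g_{x^*}(s_j)+w_j,\qquad s_j=\frac{j-1}{m-1},\qquad j=1,\dots,m.
\end{equation}
Chr\'etien, Thompson and Toader \cite{CTT} do this by solving
\begin{equation}\label{dual}
 \max_{\|\lambda\|_\infty\le\tau}\ y^T\lambda
 \quad\text{subject to}\quad
 q_\lambda(t):=\sum_{j=1}^m\lambda_j\phi(t-s_j)\le1\quad\forall t\in I,
\end{equation}
and placing spikes where the certificate $q_\lambda$ reaches $1$. Problem \eqref{dual} is the dual of
\begin{equation}\label{primal}
 \min_{x\ge0}\ \|x\|_{TV}+\tau\sum_{j=1}^m|y_j-g_x(s_j)|,
\end{equation}
the penalised form of the $\ell_1$ problem in \cite{CTT}. Both problems have solutions, and a feasible pair is optimal exactly when
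\begin{equation}\label{kkt}
 q_\lambda=1\ \text{on }\operatorname{supp}x,\qquad
 \lambda_j/\tau\in\Sgn\big(y_j-g_x(s_j)\big)\quad\forall j
\end{equation}
(Appendix~\ref{app}). Here $\Sgn(z)=\{\sgn z\}$ for $z\neq0$ and $\Sgn(0)=[-1,1]$.

Throughout, $w_j=\varepsilon\xi_j$, where $\varepsilon>0$ is the noise level and the $\xi_j$ are i.i.d.\ with median zero and a bounded continuous density $f$. We assume that $f$ is positive on the closed interval from its lower quartile to $0$, and we let $K$ be the ratio of its maximum to its minimum there. The Gaussian, Laplace and Cauchy laws all have $K\le2$. Our results are expressed through
\begin{equation}
 n=(m-1)\sigma,\qquad b=\frac1{\tau\sqrt n},
\end{equation}
so that $n$ is the number of samples per kernel width.

\subsection{Motivation: the number of spikes and the box radius}

The bounds of \cite{CTT} pass from the noise to $\lambda$, and from $\lambda$ to the locations and weights. The first step \cite[Theorem 8]{CTT} applies the implicit function theorem to an equation with $k$ spikes. It therefore describes the reconstruction only while the reconstruction has $k$ spikes. It also requires $\|w\|_2\le\delta_w$, where $\delta_w$ depends on a Jacobian that is assumed invertible. The radius $\tau$ is a tuning parameter, and the role of the separation is left open.

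We ask how far such a $k$-spike description can be extended. A worst-case perturbation may itself be the image of a further source, so we pose the question for random noise. The answer is governed by $\tau$. Above the scale $m^{-1/2}$, no positive $\delta_w$ prevents extra spikes. Below it, they are prevented at every noise level and every separation.

\subsection{Contributions}

Under the assumptions above, we prove the following.
\begin{itemize}
\item For $\tau\ge2/n$, Theorem~\ref{thm:upper} bounds the probability of extra spikes by $(12/\sigma)\exp(-b^2/(K^2C^k))$. The bound holds for finite $m$, simultaneously for all $k$-source signals and all noise levels.
\item The scale $\tau\asymp m^{-1/2}$ cannot be improved for any fixed signal inside $I$. Theorem~\ref{thm:limit} describes the transition as $m\to\infty$, for any bounded sequence of noise levels.
\item The factor $C^k$ in the tail bound cannot be replaced by a subexponential one (Theorem~\ref{thm:exp}). Even at a fixed confidence level, for narrow kernels, $b$ must be of order at least $e^{c\sqrt k}$ for some signals and at least $\sqrt{\log(1/\sigma)}$ for others (Proposition~\ref{prop:fixed}).
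\end{itemize}

\subsection{Comparison with previous work}

\subsubsection{Least squares fidelity}

Non-negative sources can be identified, and stably approximated, without separation \cite{SRR,ETT}. Returning the right number of spikes is a finer property. Duval and Peyr\'e \cite{DP} prove it for penalised least squares at small noise and small regularisation, provided a certain minimal-norm certificate is non-degenerate. Duval \cite{D} verifies this condition for the Gaussian kernel when the samples approximate Lebesgue measure or lie in a short interval. Denoyelle, Duval and Peyr\'e \cite{DDP} treat a cluster of diameter $\Delta$, with noise and regularisation of size $O(\Delta^{2k-1})$. These results all require the noise to be small relative to the signal. We know of no earlier bound of exactly $k$ spikes that is uniform over all weights, locations and noise levels.

\subsubsection{The $\ell_1$ fidelity}

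Degraux, Peyr\'e, Fadili and Jacques \cite{DPFJ} analyse support stability for non-smooth losses in finite dimension at small noise, and point out that large noise is not covered. Bernstein and Fernandez-Granda \cite{BF} remove separated outliers from the samples of separated sources. That an $\ell_1$ loss can be tuned without knowing the noise level is familiar from penalised quantile regression \cite{BC}. The conditions on the design used there fail for a continuum of Gaussians.

\subsubsection{Counting zeros}

Our starting point is the classical variation diminishing property of the Gaussian \cite{Ka}. Zeros of a dual function have also been counted to bound the number of atoms of mixture likelihood estimators \cite{LR,PW}. The new step is to make the count survive noise without losing a single zero. We compare the unknown dual solution with three sign sequences that depend only on the noise.

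\subsection{Plan of the paper}

Section~\ref{sec:upper} states the uniform bound and Section~\ref{sec:lower} the lower bounds. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} records what remains open.

\section{Bound on the number of spikes -- small box radius}\label{sec:upper}

\begin{informal}\textbf{(No extra spikes)}
Fix $k$, $\sigma$ and $f$. If $2/n\le\tau\ll m^{-1/2}$, then with high probability no signal with $k$ sources is reconstructed with more than $k$ spikes, at any noise level.
\end{informal}

\begin{definition}\textbf{(Contact points and overcounting)}
A contact point of a solution $\lambda$ of \eqref{dual} is a point $t\in I$ with $q_\lambda(t)=1$. We say that there is an overcount if every solution of \eqref{primal} has more than $k$ atoms.
\end{definition}

By \eqref{kkt}, every primal solution is supported on the contact points of every dual solution. Our upper bounds concern contact points and our lower bounds concern overcounts. Neither depends on which solution an algorithm selects.

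\begin{theorem}\label{thm:upper}\textbf{(Uniform bound on the number of spikes)}
There is an absolute constant $C$ with the following property. Let $k\ge1$ and $\tau\ge2/n$. Outside an event, determined by $\xi_1,\dots,\xi_m$, of probability at most
\begin{equation}\label{tail}
 \frac{12}{\sigma}\exp\Big(-\frac{b^2}{K^2C^k}\Big),
\end{equation}
every solution of \eqref{dual} has at most $k$ contact points, for every $\varepsilon>0$ and every non-negative $x^*$ with at most $k$ atoms.
\end{theorem}

Thus confidence $1-\alpha$ is obtained whenever
\[
 \frac2n\le\tau\le\frac{1}{K\sqrt{C^k\,n\log(12/(\sigma\alpha))}}.
\]
This range is non-empty once $n\ge4K^2C^k\log(12/(\sigma\alpha))$. Its lower end is natural: $q_\lambda\le\tau(\sqrt\pi\,n+1)$, so a radius much smaller than $1/n$ gives the zero reconstruction.

The theorem does not promise that all $k$ sources are found, since they may be arbitrarily weak or close. It says that the method can only err by returning too few spikes.

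\section{Lower bounds in terms of $\tau$, $k$ and $\sigma$}\label{sec:lower}

Fix weights $a_i>0$ and distinct locations $t_i\in(0,1)$. Write $\phi_t=\phi(t-\cdot)$ and $\langle g,h\rangle=\sigma^{-1}\int_Igh$. Let $\mathcal V$ be the span of the $2k$ functions $\phi_{t_i}$ and $\partial_t\phi_{t_i}$. There is a unique $V_0\in\mathcal V$ for which
\[
 q_0(t)=\langle V_0,\phi_t\rangle\quad\text{satisfies}\quad q_0(t_i)=1,\quad q_0'(t_i)=0\quad\forall i.
\]
This is the vanishing derivatives precertificate of \cite{DP}. We will see that $q_0''(t_i)<0$ and that $q_0<1$ away from the sources.

Let $\Lambda_t$ be the component of $\phi_t$ orthogonal to $\mathcal V$. Let $G$ be the smooth centred Gaussian process with covariance $\langle\Lambda_t,\Lambda_{t'}\rangle$. Both $G$ and $G'$ vanish at the sources, so
\begin{equation}
 M=\sup_{t\in I\setminus\{t_1,\dots,t_k\}}\frac{G(t)}{1-q_0(t)}
\end{equation}
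is almost surely finite. Its law depends only on $\sigma$ and the locations.

\begin{theorem}\label{thm:limit}\textbf{(The transition at $\tau\asymp m^{-1/2}$)}
Fix $x^*$ as above, $\sigma$ and $f$. Let $m\to\infty$ with $\varepsilon=\varepsilon_m$ bounded, $m\tau\to\infty$ and $b\to b_\infty\in[0,\infty]$. Let $\mathcal A_m$ be the event that every dual solution has exactly $k$ contact points and every primal solution has exactly $k$ atoms. Then
\[
 \liminf\Prob(\mathcal A_m)\ge\Prob(M<b_\infty),\qquad
 \liminf\Prob(\text{overcount})\ge\Prob(M>b_\infty).
\]
On $\mathcal A_m$, the errors in the locations and weights are $O_{\Prob}(\varepsilon(1+b)/\sqrt n)$.
\end{theorem}

The two events are disjoint, so both bounds are exact limits whenever $\Prob(M=b_\infty)=0$.

\begin{corollary}\label{cor}\textbf{(The critical box radius)}
Fix $x^*$, $\sigma$ and $f$ as in Theorem~\ref{thm:limit}, and let $\varepsilon_m$ be bounded and $m\tau\to\infty$. Then $\Prob(\mathcal A_m)\to1$ if and only if $\tau\sqrt m\to0$. If $\tau\sqrt m\to\infty$, then $\liminf\Prob(\text{overcount})\ge1/2$.
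\end{corollary}

Given any radii $\delta_w(m)>0$, we can choose $\varepsilon_m$ so small that $\|w\|_2\le\delta_w(m)$ with probability tending to one. Hence, for fixed $\tau$, no choice of noise radius makes a $k$-spike perturbation analysis valid with probability above $1/2+o(1)$.

We turn to the dependence of \eqref{tail} on $k$.

\begin{theorem}\label{thm:exp}\textbf{(The factor $C^k$ is necessary)}
There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, $\sigma\le1/(30\sqrt k)$, $\kappa\ge2$ and $\varepsilon>0$, and let the $\xi_j$ be standard Gaussian. There is a signal with $k$ equispaced sources of equal weight, independent of $m$, such that for $\tau=\kappa/n$ and all sufficiently large $m$,
\[
 \Prob(\text{overcount})\ge\exp\big(-e^{-k/40}\,b^2\big).
\]
\end{theorem}

Here $b^2=n/\kappa^2\to\infty$. A bound of the form $A(k,\sigma)\exp(-b^2/B(k))$ therefore forces $B(k)\ge e^{k/40}$, whatever the prefactor. For Gaussian noise, the best such $B(k)$ is $e^{\Theta(k)}$.

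Theorem~\ref{thm:exp} concerns rare events. Combined with Theorem~\ref{thm:limit}, the next result gives overcounts of constant probability.

\begin{proposition}\label{prop:fixed}\textbf{(Lower bounds at fixed confidence)}
\begin{enumerate}
\item[(i)] There is an absolute $c>0$ such that, for all large $k$ and all $\sigma\le\sigma_0(k)$, some $k$ equispaced locations satisfy $\Prob(M>z)\ge\frac12-ze^{-c\sqrt k}$ for all $z\ge0$.
\item[(ii)] For fixed $k$ and $t_i=i\sigma$, we have $\Prob\big(M>\sqrt{2\log(1/\sigma)}\big)\to1$ as $\sigma\to0$.
\end{enumerate}
\end{proposition}

\subsection{Discussion}

For $x\ge0$, the penalty $\|x\|_{TV}$ is a multiple of $\int g_x$. It pulls the fit down, from the median of the data towards a quantile below it by an amount of order $\varepsilon/(n\tau)$. The difference $g_{x^*}-g_x$ can exceed a positive level on at most $k$ intervals, and this limits the number of peaks of the certificate. Local averages of noise signs fluctuate by $n^{-1/2}$, so the shift is detectable when $1/(n\tau)\gg n^{-1/2}$, that is, when $b$ is large.

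The factor $C^k$ arises because $k$ Gaussians can imitate a constant on an interval of length of order $\sigma\sqrt k$ with error $e^{-\Theta(k)}$, and no better. The signal in Theorem~\ref{thm:exp} is such an imitation, at exactly the height that cancels the penalty.

\section{Proofs}\label{sec:proofs}

We rescale by $\sigma$. From now on $\phi(t)=e^{-t^2}$, $I=[0,L]$ with $L=1/\sigma$, the samples have spacing $1/n$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(I)$. Set
\[
 \beta=\frac1{\sqrt\pi\,n\tau},\qquad
 \psi(z)=\mathbb E\sgn(\xi_1+z),\qquad \Psi(z)=\int_0^z\psi .
\]
Then $n\beta^2=b^2/\pi$, $\psi(0)=0$, $\psi'(z)=2f(-z)$ and $\Psi(z)=\mathbb E(|\xi_1+z|-|\xi_1|)$.

\subsection{Proof of Theorem~\ref{thm:upper} (Uniform bound on the number of spikes)}

We use three lemmas, proved at the end of this subsection. Zeros are real and are counted with multiplicity. The first lemma is a form of the variation diminishing property \cite{Ka}.

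\begin{lemma}\label{lem:zeros}\textbf{(Counting zeros)}
Let $\mu$ be the sum of a bounded function, a finite signed measure and finitely many derivatives of point masses. Let $P$ be a monic polynomial with only real roots. If $\phi*(P\mu)$ has no zero, then $\phi*\mu$ has at most $\deg P$ zeros.
\end{lemma}

\begin{lemma}\label{lem:level}\textbf{(Level sets)}
Let $t_1,\dots,t_k\in\R$ be distinct. Let $r=V-g_\nu$, where $V$ is in the span of the $\phi_{t_i}$ and $\partial_t\phi_{t_i}$, and $\nu\ge0$ is a finite measure. Let $\ell>0$.
\begin{enumerate}
\item[(a)] The set $\{r>\ell\}$ is a union of at most $k$ bounded open intervals.
\item[(b)] The set $\{|r-\ell|\le e^{-4k}\ell\}$ contains at most $2k$ points of each coset of $k^{-1/2}\mathbb Z$. In particular, its measure is at most $2\sqrt k$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:remez}\textbf{(A Remez-type inequality)}
Let $E\subset\R$ be measurable and contain at most $2k$ points of each coset of $k^{-1/2}\mathbb Z$. If $v=P\phi_t$ with $\deg P\le2k$ and $t\in\R$, then, for an absolute constant $C_1\ge1$,
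\[
 \|v\|_{L^1(\R)}+\|v'\|_{L^1(\R)}\le C_1^k\int_{\R\setminus E}|v|.
\]
\end{lemma}

\subsubsection*{Three sign sequences}

Since $n\tau\ge2$, we have $\beta<0.3$. Define $\ell_0>0$ by $\psi(\ell_0)=\beta$, and put $\delta=e^{-4k}$ and $\ell_\pm=(1\pm\delta)\ell_0$. On the interval where $\psi$ rises from $0$ to $1/2$, its derivative varies by a factor of at most $K$, and so is at least $\beta/(K\ell_0)$. As also $1/2-\beta\ge\beta\delta$, we get
\begin{equation}\label{gap}
 \psi(\ell_-)\le\beta-\beta\delta/K,\qquad \psi(\ell_+)\ge\beta+\beta\delta/K.
\end{equation}
Almost surely $\xi_j+\ell\ne0$ for all $j$ and all three levels $\ell$. Define
\[
 D=\max_{\ell\in\{\ell_-,\ell_0,\ell_+\}}\ \sup_J\ \Big|\frac1n\sum_{s_j\in J}\sgn(\xi_j+\ell)-\psi(\ell)|J|\Big|,
 \qquad D_0=\frac{\beta\delta}{K(4k+2)C_1^k},
\]
where $J$ runs over the subintervals of $I$ that lie in a cell $[i,i+1)$, $i\in\mathbb Z$. We claim that
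\begin{equation}\label{disc}
 \Prob(D\ge D_0)\le12L\exp(-nD_0^2/64).
\end{equation}
If $nD_0\le2$, the right side exceeds $1$. Otherwise $n>1$, and each of the at most $2L$ cells holds at most $2n$ samples. Fix a cell and a level. By Hoeffding's maximal inequality \cite{H}, all partial sums of $\sgn(\xi_j+\ell)-\psi(\ell)$ have modulus at most $z$, except with probability $2e^{-z^2/(4n)}$. The number of samples in $J$ differs from $n|J|$ by at most one. Taking $z=nD_0/4$ gives $D\le(2z+1)/n<D_0$ outside the union of these events, which proves \eqref{disc}.

Since $n\beta^2=b^2/\pi$, the bound \eqref{disc} is at most \eqref{tail} for a suitable $C$. The rest of the argument is deterministic and assumes $D<D_0$.

\subsubsection*{Comparison with the dual solution}

Take any $x^*$ and $\varepsilon$, adding sources of weight zero if there are fewer than $k$. Let $x$ and $\lambda=\tau u$ be primal and dual solutions, and put $r=(g_{x^*}-g_x)/\varepsilon$. By \eqref{kkt}, $u_j\in\Sgn(\xi_j+r(s_j))$.

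By Lemma~\ref{lem:level}(a), $I\cap\{r>\ell_0\}$ consists of at most $k$ intervals. Let $P$ be the product of $(s-z)(s-z')$ over their pairs of endpoints $z,z'$. Then $\deg P\le2k$, and $P\le0$ on these intervals while $P\ge0$ on the rest of $\R$. Define
\[
 \ell(s)=\begin{cases}\ell_-&\text{if }r(s)\le\ell_-,\\ \ell_+&\text{if }r(s)>\ell_+,\\ \ell_0&\text{otherwise.}\end{cases}
\]
Where $r(s_j)\le\ell_0$ we have $r(s_j)\le\ell(s_j)$, and hence $u_j\le\sgn(\xi_j+\ell(s_j))$. Where $r(s_j)>\ell_0$, both inequalities are reversed. Therefore, for any $t\in\R$ and $v=P\phi_t$,
\begin{equation}\label{compare}
 u_jv(s_j)\le\sgn(\xi_j+\ell(s_j))\,v(s_j)\qquad\forall j.
\end{equation}

By Lemma~\ref{lem:level}(a) again, each cell splits into at most $4k+1$ intervals on which $\ell(\cdot)$ is constant. On each such interval $J\subset I$, integration by parts gives
\[
 \Big|\frac1n\sum_{s_j\in J}\sgn(\xi_j+\ell)v(s_j)-\psi(\ell)\int_Jv\Big|\le D\Big(\sup_J|v|+\int_J|v'|\Big).
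\]
The supremum of $|v|$ over a cell is at most the integral of $|v|+|v'|$ over it. Writing $N(v)=\|v\|_{L^1(\R)}+\|v'\|_{L^1(\R)}$ and summing \eqref{compare}, we obtain
\begin{equation}\label{sum}
 \frac1n\sum_ju_jv(s_j)\le\int_I\psi(\ell(s))v(s)\,ds+(4k+2)D\,N(v).
\end{equation}

Let $E=\{|r-\ell_0|\le\delta\ell_0\}$. The function $(\beta-\psi(\ell(s))\mathbf 1_I(s))\,v(s)$ is non-negative on $\R$. By \eqref{gap}, it is at least $(\beta\delta/K)|v(s)|$ off $E$. Lemma~\ref{lem:level}(b), Lemma~\ref{lem:remez} and \eqref{sum} now give
\begin{equation}\label{positive}
 \beta\int_\R v-\frac1n\sum_ju_jv(s_j)\ge\Big(\frac{\beta\delta}{KC_1^k}-(4k+2)D\Big)N(v)>0.
\end{equation}

\subsubsection*{Counting contact points}

Put $\mu=\beta\,ds-n^{-1}\sum_ju_j\delta_{s_j}$. The left side of \eqref{positive} is $\phi*(P\mu)(t)$, and $\phi*\mu=(1-q_\lambda)/(n\tau)$. By Lemma~\ref{lem:zeros}, $1-q_\lambda$ has at most $2k$ zeros on $\R$.

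An interior contact point is a zero of multiplicity at least two. A contact point at an end of $I$ is either a multiple zero or a sign change. In the second case there is another zero beyond that end, because $1-q_\lambda\to1$ at $\pm\infty$. Each contact point thus accounts for two zeros, so there are at most $k$. \qed

\subsubsection{Proof of Lemma~\ref{lem:zeros} (Counting zeros)}

For $z\in\R$, differentiation gives
\[
 \tfrac12e^{-(t-z)^2}\frac d{dt}\Big[e^{(t-z)^2}\phi(t-s)\Big]=(s-z)\phi(t-s).
\]
The operator on the left therefore maps $\phi*\mu$ to $\phi*((s-z)\mu)$. By Rolle's theorem it lowers the number of zeros by at most one. Apply it once for each root of $P$. \qed

\subsubsection{Proof of Lemma~\ref{lem:level} (Level sets)}

(a) We have $\ell-r=\phi*\mu$, where $\mu$ is $\ell\pi^{-1/2}ds+\nu$ plus a combination of the $\delta_{t_i}$ and $\delta'_{t_i}$. Multiplying by $P=\prod_i(s-t_i)^2$ removes that combination and leaves a non-zero non-negative measure. Hence $\ell-r$ has at most $2k$ zeros, and it tends to $\ell$ at $\pm\infty$. Each component of $\{r>\ell\}$ has a zero at both ends, and a shared end is a multiple zero.

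(b) Let $z_0,\dots,z_{2k}$ be distinct points of one coset. Choose a real vector $\gamma\ne0$ such that $H=\sum_j\gamma_j\phi_{z_j}$ and $H'$ vanish at every $t_i$. Apply Lemma~\ref{lem:zeros} with $P$ vanishing at all the $z_j$ except one for which $\gamma_j\neq0$. It shows that $H$ has at most $2k$ zeros. So $H$ has no sign change, and we may assume $H\ge0$. Then $\sum_j\gamma_jV(z_j)=0$, and
\[
 \sum_j\gamma_j(\ell-r(z_j))=\ell\sum_j\gamma_j+\int H\,d\nu\ge\ell\sum_j\gamma_j.
\]
Since $H\ge0$, its Fourier transform has largest modulus at the origin, that is,
\[
 \Big|\sum_j\gamma_je^{\mathrm i\omega z_j}\Big|\le e^{\omega^2/4}\sum_j\gamma_j .
\]
Parseval's identity on $|\omega|\le\pi\sqrt k$ yields $\|\gamma\|_2\le e^{\pi^2k/4}\sum_j\gamma_j$. Consequently
\[
 \max_j|\ell-r(z_j)|\ge\frac{\ell\sum_j\gamma_j}{\|\gamma\|_1}\ge\frac{\ell\,e^{-\pi^2k/4}}{\sqrt{2k+1}}>e^{-4k}\ell.
\]
Integrating over the cosets gives the bound on the measure. \qed

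\medskip
Related Fourier lower bounds for approximation by finite Gaussian mixtures appear in \cite{MWY}.

\subsubsection{Proof of Lemma~\ref{lem:remez} (A Remez-type inequality)}

By translation, take $t=0$. Let $\rho=k^{-1/2}$ and $|z|\le\rho/2$. The $4k+1$ points $z+i\rho$, $|i|\le2k$, lie in $[-3\sqrt k,3\sqrt k]$. Choose $2k+1$ of them outside $E$, say $z_0<\dots<z_{2k}$. Then $|P(z_j)|\le e^{9k}|v(z_j)|$.

The denominator of the Lagrange polynomial $L_j$ for these points has modulus at least $\rho^{2k}j!\,(2k-j)!\ge(k/e^2)^k$. Hence
\[
 |L_j(s)|+|L_j'(s)|\le(1+2k)\frac{(|s|+3\sqrt k)^{2k}}{(k/e^2)^k}\le(1+2k)(3e)^{2k}e^{\sqrt k|s|}.
\]
Write $P=\sum_jP(z_j)L_j$ and integrate against $(1+2|s|)e^{-s^2}$. For an absolute constant $C_2$,
\[
 N(v)\le C_2^k\sum_{z'\in(z+\rho\mathbb Z)\setminus E}|v(z')|.
\]
Averaging over $z$ costs a factor $\sqrt k$ and proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:limit} (The transition at $\tau\asymp m^{-1/2}$)}

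Constants here may depend on $x^*$, $L$, $f$ and $\sup_m\varepsilon_m$. Let $X$ be the column vector of the functions $\phi_{t_1},\dots,\phi_{t_k},\partial_t\phi_{t_1},\dots,\partial_t\phi_{t_k}$. They are linearly independent, so their Gram matrix $\Gamma$ is invertible. With $\mathbf e=(1,\dots,1,0,\dots,0)^T$, we have $V_0=X^T\Gamma^{-1}\mathbf e$.

\subsubsection*{Non-degeneracy of $q_0$}

We have $1-q_0=\phi*(\pi^{-1/2}-V_0\mathbf 1_I)$. By Lemma~\ref{lem:level}(a), the function in brackets is negative on at most $k$ intervals. Lemma~\ref{lem:zeros}, with their endpoints as the roots of $P$, shows that $1-q_0$ has at most $2k$ zeros. The sources account for all of them, and $1-q_0\to1$ at infinity. So $q_0''(t_i)<0$, and $q_0<1$ elsewhere.

\subsubsection*{The best fit with $k$ spikes}

Let $\tilde x$ be any minimiser of \eqref{primal} among measures with at most $k$ atoms; one exists by compactness. Then $r=(g_{x^*}-g_{\tilde x})/\varepsilon$ lies in the cone $\mathcal R$ of linear combinations of at most $2k$ Gaussians centred in $I$. On this cone,
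\begin{equation}\label{norms}
 \|r\|_{C^1(I)}+\|r\|_{L^1(\R)}=O(\|r\|_{C(I)}).
\end{equation}
Indeed, $e^{s^2}r(s)$ solves a monic linear differential equation of order $2k$ with constant coefficients and characteristic roots in $[0,2L]$. Normalise its initial data at $0$ to unit length. The roots and data then range over a compact set, on which the left side of \eqref{norms} is bounded and $\|r\|_{C(I)}$ is continuous and positive.

Comparing $\tilde x$ with $x^*$ gives
\[
 \mathcal E_m(r):=\frac1n\sum_j\big(|\xi_j+r(s_j)|-|\xi_j|\big)-\beta\int_\R r\le0.
\]
Fix $\eta>0$. By \eqref{norms}, the set $\{r\in\mathcal R:\|r\|_{C(I)}=\eta\}$ is uniformly Lipschitz. Since $\beta\to0$, the law of large numbers on a finite net shows that $\mathcal E_m(r)\to\int_I\Psi(r)$ in probability, uniformly on this set. The limit is bounded below there by a positive constant. As $\mathcal E_m$ is convex along rays and $\mathcal E_m(0)=0$, we conclude that $\|r\|_{C(I)}\to0$ in probability, uniformly over the choice of $\tilde x$.

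In particular $g_{\tilde x}\to g_{x^*}$ on $I$. The masses of $\tilde x$ stay bounded, and a measure is determined by its blur on $I$, so $\tilde x\to x^*$ weakly. With probability tending to one, $\tilde x$ therefore has exactly $k$ atoms, all interior, with $\tilde a_i\to a_i$ and $\tilde t_i\to t_i$. Define $d\in\R^{2k}$ by
\[
 \tilde a_i=a_i-\varepsilon d_i,\qquad\tilde t_i=t_i-\varepsilon d_{k+i}/a_i.
\]
Then $r=r_d=X^Td+O(\varepsilon|d|^2)$. Since $\varepsilon d\to0$ and $r\to0$, also $d\to0$ in probability.

The objective is a convex function of a smooth function of the weights and locations. Its first-order condition provides $u_j\in\Sgn(\xi_j+r(s_j))$ such that
\begin{equation}\label{stat}
 Q(t):=\frac1{\sqrt n}\sum_ju_j\phi(t-s_j)\quad\text{satisfies}\quad Q(\tilde t_i)=b,\quad Q'(\tilde t_i)=0\quad\forall i.
\end{equation}
We call any such pair $(\tilde x,u)$ stationary. Note that $q_{\tau u}=Q/b$. All estimates below are uniform over stationary pairs.

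\subsubsection*{Expansion of the certificate}

We use an expansion of Bahadur type \cite{Ba}. For deterministic $d$ near $0$, $t\in I$ and $l\in\{0,1,2\}$, the terms
\[
 \big[\sgn(\xi_j+r_d(s_j))-\sgn\xi_j-\psi(r_d(s_j))\big]\,\phi^{(l)}(t-s_j)
\]
are independent, centred and bounded, with variance $O(|d|)$. Apply Bernstein's inequality on a grid of mesh $1/n$ in $(d,t)$. With probability tending to one, their sum is $O(\sqrt{n|d|\log n}+\log n)$ at every grid point.

The same inequality shows that, for any fixed $C'$ and at every grid point, only $O(\log n)$ indices have $|\xi_j+r_d(s_j)|\le C'/n$. Since $d\mapsto r_d$ is uniformly Lipschitz, only these signs can change on moving to a point within $O(1/n)$. The estimate therefore holds for all $(d,t)$, and with the first sign replaced by any $u_j\in\Sgn(\xi_j+r_d(s_j))$.

Put $Z_m(h)=n^{-1/2}\sum_j\sgn(\xi_j)h(s_j)$. We have $\sqrt{|d|\log n}=o(1+\sqrt n|d|)$ and $\psi(r_d)=2f(0)X^Td+o(|d|)$. Hence, in $C^2(I)$,
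\begin{equation}\label{expand}
 Q(t)=Z_m(\phi_t)+2f(0)\sqrt n\,\langle X^Td,\phi_t\rangle+o_\Prob(1+\sqrt n|d|).
\end{equation}
The process $t\mapsto Z_m(\phi_t)$ has bounded second moment in every Sobolev norm on $I$, so it is tight in $C^2(I)$. Thus $\|Q\|_{C^2}=O_\Prob(1+\sqrt n|d|)$. As $\tilde t_i\to t_i$, equations \eqref{stat} and \eqref{expand} give
\[
 Z_m(X)+2f(0)\sqrt n\,\Gamma d=b\,\mathbf e+o_\Prob(1+\sqrt n|d|).
\]
So $\sqrt n|d|=O_\Prob(1+b)$, which is the stated error bound. Substituting back into \eqref{expand},
\begin{equation}\label{Qlimit}
 Q(t)=b\,q_0(t)+Z_m(\Lambda_t)+o_\Prob(1+b)\qquad\text{in }C^2(I).
\end{equation}
By the central limit theorem and tightness, $t\mapsto Z_m(\Lambda_t)$ converges in law to $G$ in $C^2(I)$.

\subsubsection*{Deciding feasibility}

Suppose first that $b_\infty<\infty$, and consider
\[
 Y_m=\min_{t\in I}\frac{b-Q(t)}{\prod_i(t-\tilde t_i)^2},\qquad
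 Y=\min_{t\in I}\frac{b_\infty(1-q_0(t))-G(t)}{\prod_i(t-t_i)^2}.
\]
Each numerator vanishes, together with its derivative, at the roots of its denominator. By Taylor's formula with integral remainder, such a quotient extends to an element of $C(I)$ that depends continuously on the numerator in $C^2(I)$ and on the distinct roots. By \eqref{Qlimit}, the infimum and supremum of $Y_m$ over stationary pairs both converge in law to $Y$. Non-degeneracy of $q_0$ shows that $Y$ has the sign of $b_\infty-M$.

Suppose $Y_m>0$ for all stationary pairs. Then $\tau u$ is feasible, so $\tilde x$ solves \eqref{primal} by \eqref{kkt}. Every dual solution, divided by $\tau$, forms a stationary pair with $\tilde x$, and so has exactly the contact points $\tilde t_i$. Every primal solution is then a best fit with at most $k$ atoms, and so has exactly $k$. Thus $\mathcal A_m$ holds.

Suppose instead that $Y_m<0$ for all stationary pairs. A primal solution with at most $k$ atoms, together with a dual solution, would give a stationary pair with $Y_m\ge0$. So there is an overcount.

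The portmanteau theorem gives both inequalities. If $b_\infty=\infty$, then $Q/b\to q_0$ in $C^2(I)$, so $Y_m>0$ with probability tending to one. \qed

\subsubsection{Proof of Corollary~\ref{cor}}

If $\tau\sqrt m\to0$, then $b_\infty=\infty$. Otherwise some subsequence has $b_\infty<\infty$. At any $t$ other than a source, $\Lambda_t\ne0$, so $G(t)$ is a non-degenerate centred Gaussian variable. Hence $\Prob(M>b_\infty)>0$, and $\Prob(M>0)\ge1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:exp} (The factor $C^k$ is necessary)}

By homogeneity take $\varepsilon=1$, and translate $I$ to $[-L/2,L/2]$, where $L\ge30\sqrt k$. Now $\beta=1/(\sqrt\pi\kappa)$ is fixed. Let $\psi(\ell)=\beta$. For Gaussian noise, $0.48\le\psi'\le0.8$ on $[-1,1]$, so $\beta\le\ell\le3\beta$ and $\ell<0.6$.

\subsubsection*{The signal and a small shift of the data}

Put $\Delta=22/\sqrt k$ and
\[
 x^*=\frac{\ell\Delta}{\sqrt\pi}\sum_{i=1}^k\delta_{t_i},\qquad t_i=\Big(i-\frac{k+1}2\Big)\Delta.
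\]
By Poisson summation, the same sum over all $i\in\mathbb Z$ has blur $\ell(1+O(e^{-\pi^2/\Delta^2}))$. The sources lie in $[-11\sqrt k,11\sqrt k]$ and the omitted lattice points lie outside it. Let $J'=[-9\sqrt k,9\sqrt k]$. Since $\pi^2/22^2>1/50$, for large $k$ we have
\begin{gather*}
 g_{x^*}\le\ell(1+e^{-k/50})\ \text{ on }\R,\qquad
 g_{x^*}\ge\ell(1-e^{-k/50})\ \text{ on }J',\\
 g_{x^*}(s)<\ell\ \text{ for }|s|\ge12\sqrt k.
\end{gather*}
Let $r_0=\ell$ on $J'$ and $r_0=\min(g_{x^*},\ell)$ elsewhere. Let $x_0$ have density $A/\sqrt\pi$ on $J=[-5\sqrt k,5\sqrt k]$, where $A=\ell e^{-k}$. The shift $W=r_0+g_{x_0}-g_{x^*}$ is piecewise continuous and, for large $k$,
\begin{equation}\label{Wsmall}
 \|W\|_2^2\le\Big(\ell e^{-k/50}(24\sqrt k)^{1/2}+A(10\sqrt k)^{1/2}\Big)^2\le\ell^2e^{-k/30}.
\end{equation}
Let $\Prob_1$ be the law of the shifted data $y_j=g_{x^*}(s_j)+W(s_j)+\xi_j$.

\subsubsection*{The shifted data give an overcount}

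Comparison with $x=0$ shows that every solution of \eqref{primal} has mass at most $(\kappa/n)\sum_j|y_j|$. With probability tending to one, this is bounded by a constant independent of $m$. Put $e_x=g_{x_0}-g_x$. Under $\Prob_1$, the objective at $x$ minus the objective at $x_0$, divided by $\kappa$, converges in probability to
\[
 \mathcal E(x)=\int_I\big[\Psi(r_0+e_x)-\Psi(r_0)\big]-\beta\int_\R e_x.
\]
The convergence is uniform over measures of bounded mass, because the $e_x$ are then uniformly bounded and Lipschitz. We can write
\[
 \mathcal E(x)=\int h\,d(x-x_0)+\int_IB_x,
\]
where
\[
 h=\phi*(\beta-\psi(r_0)\mathbf 1_I),\qquad B_x=\Psi(r_0+e_x)-\Psi(r_0)-\psi(r_0)e_x\ge0.
\]
The function $\beta-\psi(r_0)\mathbf 1_I$ takes values in $[0,\beta]$ and vanishes on $J'$. So $h\ge0$ everywhere, and $h\le\sqrt\pi\beta e^{-16k}$ on $J$. Therefore
\[
 \int h\,d(x-x_0)\ge-10\sqrt k\,A\beta e^{-16k}.
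\]

Now let $x$ have at most $k$ atoms. By Lemma~\ref{lem:level}(b) at level $A$, we have $|g_x-A|>Ae^{-4k}$ outside a set of measure at most $2\sqrt k$. On $[-2\sqrt k,2\sqrt k]$ we also have $|g_{x_0}-A|\le Ae^{-9k}$. Hence $|e_x|\ge Ae^{-4k}/2$ on a subset of $J'$ of measure at least $2\sqrt k$. There, convexity of $\Psi$ and the bound $\psi'\ge0.48$ on $[-1,1]$ give $B_x\ge A^2e^{-8k}/20$. It follows that
\[
 \mathcal E(x)\ge\sqrt k\,A\big(\ell e^{-9k}/10-10\beta e^{-16k}\big)>0.
\]
This bound does not depend on $x$, so $\Prob_1(\text{overcount})\to1$.

\subsubsection*{Change of measure}

Under $\Prob_1$, the log-likelihood ratio $\log(d\Prob_1/d\Prob)$ equals $\frac12\sum_jW(s_j)^2+\sum_jW(s_j)\xi_j$. By \eqref{Wsmall}, it is at most $n\ell^2e^{-k/30}$ with probability tending to one. An overcount is an event determined by the data. Since $n\ell^2\le9n\beta^2<3b^2$, for large $m$ we get
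\[
 \Prob(\text{overcount})\ge\tfrac12\exp\big(-3b^2e^{-k/30}\big).
\]
As $b\to\infty$, this proves the theorem once $k_0$ is large enough. \qed

\subsection{Proof of Proposition~\ref{prop:fixed} (Lower bounds at fixed confidence)}

\subsubsection{Part (i)}

Centre $I$ at the origin. Put $p=\lceil\sqrt k\rceil$, $\Delta=1/(4\sqrt p)$ and $t_i=(i-\lfloor k/2\rfloor-\frac12)\Delta$. Testing at $t=0$ gives
\[
 \Prob(M>z)\ge\frac12-z\,\frac{1-q_0(0)}{\|\Lambda_0\|_{L^2(I)}}.
\]
As $L\to\infty$, all the inner products involved converge to those of $L^2(\R)$. It therefore suffices to bound the last ratio by $e^{-2c\sqrt k}$ when $I=\R$.

Write $\Lambda=\Lambda_0=\phi*\mu$, where $\mu=\delta_0-\sum_i(\alpha_i\delta_{t_i}+\alpha_i'\delta_{t_i}')$, and let $F=\phi*\Lambda$. Orthogonality gives $F(t_i)=F'(t_i)=0$ and $F(0)=\|\Lambda\|_2^2$. Also $q_0(0)=\sum_i\alpha_i$, so
\begin{equation}\label{intF}
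 1-q_0(0)=\frac1\pi\int_\R F.
\end{equation}

\emph{Between the sources.} By Plancherel's theorem, $\|\phi^{(2p)}\|_2^2=\sqrt{\pi/2}\,(4p-1)!!$. Hence $|F^{(2p)}|\le2(2p)^p\|\Lambda\|_2$. Each $s\in[t_1,t_k]$ has $p$ sources within distance $p\Delta$. The Hermite remainder formula at these sources gives
\begin{equation}\label{inside}
 |F(s)|\le\frac{2(2p)^p(p\Delta)^{2p}}{(2p)!}\|\Lambda\|_2\le2\Big(\frac{e^2}{32}\Big)^p\|\Lambda\|_2\le2e^{-p}\|\Lambda\|_2.
\end{equation}

\emph{Far from the origin.} We conjugate by an exponential weight, in the manner of Combes and Thomas \cite{CT}. Let $\Omega=4\pi/\Delta$, $\gamma=\pm1/(2\Omega)$, $\mu_\gamma=e^{\gamma s}\mu$ and $\Lambda^\gamma=\phi*\mu_\gamma$. The kernel $\chi(s)=(\phi*\phi)(s)=\sqrt{\pi/2}\,e^{-s^2/2}$ satisfies $e^{\gamma s}\chi(s)=e^{\gamma^2/2}\chi(s-\gamma)$. Hence
\begin{equation}\label{tilt}
 e^{\gamma s}F(s)=e^{\gamma^2/2}(\phi*\Lambda^\gamma)(s-\gamma).
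\end{equation}
Apply $\mu_\gamma$ to both sides. Since $F$ and $F'$ vanish at the sources, the left side gives $F(0)$, and so
\begin{equation}\label{cosine}
 \|\Lambda\|_2^2=\frac{e^{\gamma^2/2}}{2\pi}\int_\R|\widehat{\Lambda^\gamma}(\omega)|^2\cos(\gamma\omega)\,d\omega.
\end{equation}

We have $|\widehat{\Lambda^\gamma}(\omega)|^2=\pi e^{-\omega^2/2}|\hat\mu_\gamma(\omega)|^2$. As $\mu_\gamma$ is supported on $(\Delta/2)\mathbb Z$, we can write $\hat\mu_\gamma=T_1+\omega T_2$ with $T_1,T_2$ of period $\Omega$. For $\omega\in[0,\Omega)$ and $j\in\mathbb Z$, this implies
\[
 \hat\mu_\gamma(\omega+j\Omega)=(j+1)\hat\mu_\gamma(\omega)-j\,\hat\mu_\gamma(\omega-\Omega).
\]
The fraction of $\int|\widehat{\Lambda^\gamma}|^2$ carried by $|\omega|>2\Omega$ is therefore at most
\[
 4\sum_{i\ge2}(i+1)^2e^{-(i^2-1)\Omega^2/2}<\tfrac1{10}.
\]
On $|\omega|\le2\Omega$ we have $\cos(\gamma\omega)>1/2$, so \eqref{cosine} gives $\|\Lambda^\gamma\|_2\le2\|\Lambda\|_2$. Using both signs of $\gamma$ in \eqref{tilt}, with the Cauchy--Schwarz inequality, we obtain
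\begin{equation}\label{outside}
 |F(s)|\le3e^{-|s|/(2\Omega)}\|\Lambda\|_2.
\end{equation}

For large $k$, the interval $[t_1,t_k]$ contains $[-k\Delta/3,k\Delta/3]$. By \eqref{inside} and \eqref{outside},
\[
 \int_\R|F|\le\big(2k\Delta\,e^{-p}+12\,\Omega\,e^{-k\Delta/(6\Omega)}\big)\|\Lambda\|_2.
\]
Both $p$ and $k\Delta/\Omega=k/(64\pi p)$ are of order $\sqrt k$. With \eqref{intF}, this proves (i). \qed

\subsubsection{Part (ii)}

Now $I=[0,L]$, $t_i=i$ and $L\to\infty$. The matrix $\Gamma$ has an invertible limit, and $\langle X,\phi_z\rangle=O(e^{-L})$ for $z\in[L/2,L]$. So $q_0(z)$ and $\|\Lambda_z-\phi_z\|_{L^2(I)}$ are $O(e^{-L})$ there.

Choose $L^{1-o(1)}$ disjoint intervals $J_i\subset[L/2,L]$ of length $2\log L$, with centres $z_i$. Realise $G(t)$ as $\int_I\Lambda_t\,dB$ for a Brownian motion $B$. Then $G(z_i)$ differs from $\int_{J_i}\phi_{z_i}\,dB$ by a variable with standard deviation $O(L^{-2})$, so the largest difference tends to zero in probability. These integrals are i.i.d.\ centred Gaussian variables whose variance tends to $\sqrt{\pi/2}$. Their maximum is $(1+o_\Prob(1))(\sqrt{2\pi}\log L)^{1/2}$. Since $\sqrt{2\pi}>2$, the claim follows. \qed

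\section{Conclusion}\label{sec:concl}

For equispaced samples and i.i.d.\ noise with median zero and a regular density, the $k$-spike description used in \cite{CTT} ends at $\tau\asymp m^{-1/2}$. Beyond that scale it fails with probability at least $1/2-o(1)$, however small the noise. For $2/n\le\tau\ll m^{-1/2}$, extra spikes are ruled out with high probability, with no assumption on curvature, separation, weights or noise level. The optimal constant in the exponent of the tail bound is exponential in $k$.

We have not determined the base of that exponential. At a fixed confidence level there is also a gap: apart from the dependence on $\sigma$, the value of $b$ needed in the worst case lies between $e^{c\sqrt k}$ and $C^{k/2}$. Finally, the proof of the uniform bound counts real zeros and so is confined to one dimension.

\appendix
\section{Optimality conditions}\label{app}

The objective of \eqref{primal} equals
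\[
 \max_{\|\lambda\|_\infty\le\tau}\Big[y^T\lambda+\int(1-q_\lambda)\,dx\Big].
\]
The box is compact, so the minimax theorem lets us minimise over $x\ge0$ first. The infimum of the integral is $0$ if $q_\lambda\le1$ on $I$, and $-\infty$ otherwise. Thus \eqref{dual} and \eqref{primal} have the same value, and both values are attained by compactness. For a feasible pair with residuals $z_j=y_j-g_x(s_j)$, the duality gap is
\[
 \int(1-q_\lambda)\,dx+\sum_j\big(\tau|z_j|-\lambda_jz_j\big).
\]
Every term is non-negative, and all vanish exactly when \eqref{kkt} holds. Since $1-q_\lambda$ is analytic and not identically zero, every primal solution has finitely many atoms.

\end{document}
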